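# Diversity-induced decoherence as a random-field phase transition in weakly coupled excitable networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the singular limit of self-induced stochastic resonance in weakly coupled FitzHugh–Nagumo networks, without moment closure. The excitation thresholds are spread, on the scale of the coupling, about a value in $(0,1/2)$. For large globally coupled networks with a bounded, symmetric, unimodal threshold distribution, we prove that diversity-induced decoherence is a sharp transition. For noise intensities proportional to the network size and below an explicit ceiling, the network settles into a nearly periodic collective oscillation of explicit period. Above the ceiling the oscillation collapses. The ceiling decreases with diversity and vanishes at the critical disorder of the zero-temperature mean-field random-field Ising model. On any graph, we identify the noise level at which the collapsed state becomes attracting. For Gaussian thresholds on a lattice of side $n$, we estimate its excess over the single-neuron value to first order in the coupling. In two dimensions any diversity reduces this excess from order $n$ to $O(\ln n)$. In dimensions $d\ge3$ it remains of order $n^{d-1}$ under weak diversity.

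---

Differences among the elements of an excitable network can reshape its collective dynamics. Tessone et al. showed that diversity can amplify the response to a weak signal [1], and Toral et al. traced this effect to a lower barrier in a mean-field potential [2]. Such potentials come from a moment closure, which remains a standard tool [3]. Rigorous results exist for related mechanisms, including oscillations in a dissipative spin model with random fields [4] and oscillations induced by noise and mean-field interaction in FitzHugh–Nagumo (FHN) populations [5].

In self-induced stochastic resonance (SISR), weak noise on a fast variable triggers escapes at almost deterministic values of a slow one [6,7]. Yamakou, Heinsalu, Patriarca, and Scialla proposed that diversity destroys SISR in a network by erasing the barrier of the mean-field double well [8]. They called this *diversity-induced decoherence* (DIDC) and supported it with simulations. Their closure treats the variance of the membrane potentials as a free parameter. It therefore leaves open whether the network has a true transition, and at what diversity. The main obstacle is that each neuron has its own recovery variable, which adapts and partly cancels the diversity.

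In this Letter, we prove that the transition exists at weak coupling and compute its phase boundary and the oscillation period. We then show that, to first order in the coupling, DIDC depends sharply on the spatial dimension. Both results come from a connection with the zero-temperature random-field Ising model (RFIM).

The mean-field critical point of the RFIM is classical [9,10], as is its lower critical dimension [11,12]. Ding, Yang, and Zhuang proved the corresponding dichotomy for the sizes of ground-state avalanches [13]. Our contribution is to derive this structure from the noisy, adapting network and to determine its dynamical consequences.

We consider the network of Ref. [8], with its values $b=1$ and $c=2$, on a set $\Lambda$ of $N$ nodes:

$$
\frac{dv_i}{dt}=v_i(a_i-v_i)(v_i-1)-w_i+\kappa\sum_jJ_{ij}(v_j-v_i)+\sqrt{2D}\,\xi_i(t),\qquad
\frac{dw_i}{dt}=\varepsilon(v_i-2w_i).\tag{1}
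$$

The $\xi_i$ are independent standard white noises. The matrix $J$ is symmetric and nonnegative, with zero diagonal and row sums at most one. Global coupling of strength $K$ means $J_{ij}=1/N$ for $i\ne j$ and $\kappa=NK$. The initial law has an arbitrary bounded, compactly supported density, independent of $\varepsilon$.

For $0<a<1/2$ define

$$
c=\frac{1+a}3,\quad \Delta=2\sqrt{\frac{1-a+a^2}3},\quad W=\frac{(1+a)(2-a)(1-2a)}{27},\quad p=\frac12-\frac{c-2W}{\Delta},\quad \lambda=2+\frac2{\Delta^2}.
$$

With $y=v-c$, the cubic in (1) equals $W+\Delta^2y/4-y^3$. At $w=W$ a single neuron thus has two balanced wells, "down" and "up", separated by the barrier $\Phi_0=\Delta^4/64<1/36$. One checks that $0<p<1/2$ and $W',\Delta'<0$, so that $p'<0$.

Fix $\bar a\in(0,1/2)$. These functions are evaluated at $a_i$ when they carry an index $i$, and at $\bar a$ otherwise. We write

$$
a_i=\bar a+\frac{\kappa\lambda}{|p'|}\,g_i,\qquad w_i=W_i+\kappa\Delta x_i,\qquad y_i=v_i-c_i .
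$$

The numbers $g_i$ describe the diversity. The fast drift is $-\nabla E_w$, where

$$
E_w(v)=\sum_i\Big[\tfrac14\big(y_i^2-\tfrac14\Delta_i^2\big)^2+\kappa\Delta x_iy_i\Big]+\frac\kappa2\sum_{i<j}J_{ij}(v_i-v_j)^2.\tag{2}
$$

We always take the SISR limit first, at fixed $N$ and $\kappa$:

$$
\varepsilon\to0,\qquad D\ln(1/\varepsilon)\to\beta>0.
$$

Let $\tau=\varepsilon t$ be the slow time, and let a dot denote $d/d\tau$. A *limit trajectory* $(w,\nu_\tau d\tau)$ is a sample of a subsequential limit in law of $(w,\delta_{v}\,d\tau)$. A state $z$ is *present* at time $\tau$ if $(\tau,z)$ lies in the support of $\nu_\tau d\tau$. Statements about limit trajectories hold almost surely.

Let $w^*$ be the unique maximizer of the strongly concave function $\min_vE_w(v)+\sum_i(c_iw_i-w_i^2)$. Equivalently, $2w^*$ is a convex combination of *ground states*, that is, global minimizers of $E_{w^*}$. By *decoherence* we mean that $w(\tau)\to w^*$, so that the slow cycle collapses to a point.

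We begin with global coupling. Let $g_i=s\zeta_i$, where $s\ge0$ and the $\zeta_i$ are independent with an even density $\varphi$ on $[-1,1]$. Assume that $\varphi$ is continuous, positive, and strictly decreasing on $[0,1]$, as for a truncated Gaussian. With $Q$ the quantile function of $\varphi$, put

$$
F(m)=\tfrac12-m+sQ(m),\qquad \Gamma(s)=\int_0^{1/2}F(m)_+\,dm .
$$

The function $F$ is odd about $1/2$ and concave on $[0,1/2]$, with $F'(1/2)=s/\varphi(0)-1$. Hence $\Gamma$ decreases strictly from $\Gamma(0)=1/8$ to zero at

$$
s_c=\varphi(0),
$$

and it vanishes beyond $s_c$. The mean potential $V=N^{-1}\sum_iv_i$ feels the noise intensity $D/N$, so we take $\beta$ proportional to $N$.

**Theorem 1.** *Consider global coupling with $\beta=N\kappa\Delta^2B$. Fix $s\ge0$, $B>0$, and $\eta>0$. For almost every sequence $(\zeta_i)$ there is $\kappa_0>0$ such that the following holds for all limit trajectories whenever $\kappa<\kappa_0$ and $N\kappa>1/\kappa_0$.*

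*(a) Suppose $B<\Gamma(s)$. Define $\theta>0$ by*

$$
\int_0^{1/2}(F-\theta)_+\,dm=B,
$$

*and let $m_1<1/2$ be the least $m$ with $F(m)\ge\theta$. The trajectory eventually alternates between down phases and up phases. Inside these phases, the fraction of up neurons in every present state is at most $m_1+\eta$ and at least $1-m_1-\eta$, respectively. Within a factor $1\pm\eta$, the phases last $2\kappa\theta/p$ and $2\kappa\theta/(1-p)$.*

*(b) Suppose $B>\Gamma(s)$. Then $w(\tau)\to w^*$ exponentially. This case covers every $B>0$ when $s\ge s_c$.*

In case (a) the collective spikes have period close to $2\kappa\theta/[p(1-p)]$, and their coefficient of variation is $O(\eta)$. In case (b) the average of each $v_i$ over any window of fixed length tends to a constant. In the original variables, $s_c$ is reached when the peak density of the $a_i$ falls to $|p'|/(\lambda NK)$. For a Gaussian truncated far in its tails, with $\bar a=0.1$, the critical standard deviation is about $2.3\,NK$.

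To prove the theorem we first describe the SISR limit on any graph. The *valley* $\mathcal V_w(z,\beta)$ is the component of $\{E_w<E_w(z)+\beta\}$ containing $z$. We call $z$ *$\beta$-stable* if it minimizes $E_w$ on this valley. Vectors are ordered coordinatewise.

**Lemma 1.** *Subsequential limits exist. They satisfy $\dot w=\int v\,d\nu_\tau-2w$ and the following two properties.*

*(i) Every state present at time $\tau$ is $\beta$-stable for $w(\tau)$.*

*(ii) For all $w_0$, $z_0$, and $\beta'>\beta$ there is $\delta>0$ with this property. Suppose a state within $\delta$ of $z_0$ is present at $\tau_0>0$, and $w$ stays within $\delta$ of $w_0$ on $[\tau_0,\tau_1]$, where $\tau_1>\tau_0$. Then every state present at $\tau_1$ lies between two points of $\mathcal V_{w_0}(z_0,\beta')$.*

*Proof.* Fix a bounded interval of slow time. Itô's formula for $\varepsilon|v|^2+|w|^2$ bounds $\mathbb E|w|^2$ and $\mathbb E\int|v|^4d\tau$ uniformly in $\varepsilon$. This gives tightness and the equation for $w$.

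For (i) we combine an entropy production bound, as in Ref. [14], with a path inequality, as in Ref. [15]. Write the joint density of $(v,w)$ as $\varrho=\psi^2e^{-E/D}$. The free energy $\mathcal F=\int\varrho\,(E+D\ln\varrho)$ obeys

$$
\frac{d\mathcal F}{dt}\le-I+\varepsilon\,\mathbb E[y\cdot(v-2w)]+2ND\varepsilon,\qquad I=4D^2\int|\nabla_v\psi|^2e^{-E/D}\,dv\,dw .
$$

We use the integrated form, which is justified as usual by adding a vanishing noise to $w$ and using lower semicontinuity. Comparison with a Gaussian density gives $\mathcal F\ge-C(1+\mathbb E|w|^2)$. Hence $\int I\,d\tau\le C\varepsilon$.

Suppose $z$ is not $\beta$-stable for $w_0$. Then for some $\eta>0$ a polygonal path $\gamma$ joins $z$ to a point $z'$, with $E(z')<E(z)-\eta$ and $\max_\gamma E<E(z)+\beta-\eta$. These inequalities persist for small translates $\gamma+u$ and for $w$ near $w_0$. Multiply

$$
\psi(z+u)^2\le2\psi(z'+u)^2+C\int_{\gamma+u}|\nabla_v\psi|^2
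$$

by $e^{-E_w(z+u)/D}$ and integrate over $u$, $w$, and $\tau$. The expected slow time spent near $(z,w_0)$ is at most

$$
Ce^{-\eta/D}+CD^{-2}\varepsilon e^{(\beta-\eta)/D},
$$

which tends to zero. Countably many such neighborhoods cover all unstable pairs. This proves (i).

For (ii), choose $\beta<\beta_1<\beta_2<\beta'$ and put $\mathcal O=\mathcal V_{w_0}(z_0,\beta_2)$. Consider the first time after a given rational time at which $|v-z_0|_\infty\le2\delta$. At that time start two processes $v^\pm$, driven by the same noise as $v$, with recovery variables frozen at $w_0\mp2\delta\mathbf 1$. Draw them from their Gibbs measures $\pi^\pm$, conditioned on the boxes $z_0\pm[2\delta,3\delta]^N$. The fast system is cooperative, so $v^-\le v\le v^+$ as long as $|w-w_0|_\infty\le2\delta$.

Let $\chi\ge0$ be a smooth cutoff, equal to one on $\partial\mathcal O$ and supported close to it. By Dynkin's formula, the stationary frozen process hits $\partial\mathcal O$ before time $T$ with probability at most $C(1+T)\pi^\pm(\operatorname{supp}\chi)$. Divide by the Gibbs weight of the box and take $T=C/\varepsilon$. For small $\delta$, the processes $v^\pm$ leave $\mathcal O$ with probability at most $C\varepsilon^{-1}e^{-\beta_1/D}\to0$.

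Passing to the limit gives (ii) for a countable dense set of $(w_0,z_0,\beta')$. The general case follows by continuity. ∎

We also need a contraction property. If $z$ and $z^*$ are ground states for $w$ and $w^*$, then $(w-w^*)\cdot(z-z^*)\le0$. Therefore

$$
\frac{d}{d\tau}|w-w^*|^2\le-4|w-w^*|^2\quad\text{while all present states are ground states.}\tag{3}
$$

Next we expand in the coupling. For $S\subset\Lambda$, let $v^S$ be the *corner* with $y_i=\Delta_i/2$ on $S$ and $y_i=-\Delta_i/2$ elsewhere. Introduce the Ising energy

$$
H_x(S)=\tfrac12\sum_{i\in S,\,j\notin S}J_{ij}+\sum_{i\in S}x_i .
$$

**Lemma 2.** *The following holds for small $\kappa$, with constants depending only on $\bar a$ and a bound on $|g_i|$. At $w^*$ we have $|x|_\infty\le C_0$. If $\beta>1/36$, the same bound eventually holds on every limit trajectory.*

*For $|x|_\infty\le C_0+1$, the function $E_w$ has finitely many critical points. Its local minima are points $z^S$, one for each $S$, which increase with $S$ and satisfy $|z^S-v^S|_\infty=O(\kappa)$. With $n=\mathbf 1_S$,*

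$$
\frac{z^S_i-2w_i}{\kappa\Delta}=\frac{\Delta_i}{\kappa\Delta}(n_i-p)+\lambda(g_i-x_i)-\frac2{\Delta^2}\sum_jJ_{ij}(n_i-n_j)+O(\kappa).\tag{4}
$$

*On the segment from $z^S$ to $v^S$,*

$$
E_w=E_w(v^\emptyset)+\kappa\Delta^2H_x(S)+O(N\kappa^2).\tag{5}
$$

*Finally, every $v$ with $\{i:y_i>0\}=S$ satisfies*

$$
E_w(v)\ge E_w(v^S)+|v-v^S|^2/C-CN\kappa^2.\tag{6}
$$

*Proof.* Evaluating the equation for a critical point $z$ at its largest and smallest coordinates gives $|z|_\infty\le C(1+|w|_\infty^{1/3})$. Hence $|w|_\infty$ and $|z|_\infty$ are eventually bounded by a constant.

With the other coordinates fixed at $z$, the energy is an even quartic in $y_i$ plus $r_iy_i$, where

$$
r_i=\kappa\Delta x_i+\kappa\sum_jJ_{ij}(c_i-z_j).
$$

The shallower well of this function has depth less than $1/36$. If $z$ is $\beta$-stable and $\beta>1/36$, then $y_i$ must be a global minimizer, so

$$
r_iy_i\le0,\qquad y_i^2\ge\Delta_i^2/4-\kappa.\tag{7}
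$$

For large $C_0$, the inequality $x_i\ge C_0$ now forces $\dot w_i\le-\Delta_ip_i+O(\kappa)$. Likewise $x_i\le-C_0$ forces $\dot w_i\ge\Delta_i(1-p_i)-O(\kappa)$. This gives the eventual bound. The argument also applies to the constant solution $w^*$, because ground states are stable for every $\beta$.

For bounded $x$ we have $r_i=O(\kappa)$, so each $y_i$ of a critical point is within $O(\kappa)$ of $0$ or $\pm\Delta_i/2$. For each choice of these branches, solving coordinate by coordinate defines a contraction. The local minima correspond to the outer branches. There the contraction preserves order and increases with $S$, so $z^S$ increases with $S$.

Linearizing at the wells gives

$$
z^S_i=v^S_i-\frac{2\kappa}\Delta\Big[x_i+\sum_jJ_{ij}(n_i-n_j)\Big]+O(\kappa^2).
$$

Since $v_i^S-2W_i=\Delta_i(n_i-p_i)$ and $p_i=p-\kappa\lambda g_i+O(\kappa^2)$, we obtain (4). Substitution into (2) gives (5). For (6), the quartic part of (2) is at least $|v-v^S|^2/C$. The remainder is convex and has gradient $O(\kappa\sqrt N)$ at $v^S$. ∎

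Equation (2) also shows that two adjacent corners are joined by a segment of extra energy at most $1/36+O(\kappa)$.

*Proof of Theorem 1.* Throughout, $o(1)$ refers to $\kappa\to0$ and $N\kappa\to\infty$. We start after the bound of Lemma 2 has been reached.

*Step 1: the neurons become ordered.* Put $h_i=c_i+\Delta x_i$. For a stable state with mean $V$ we have $r_i=\kappa(h_i-V+y_i/N)$. By (7), up neurons have $h_i<V$ and down neurons have $h_i>V$. The critical point equation reads

$$
(\Delta_i^2/4-\kappa)y_i-y_i^3=\kappa(h_i-V).
$$

At fixed $V$, the quantity $z_i-2w_i$ is therefore a function of $a_i$, $h_i$, and the branch. It decreases with $h_i$ and is larger on the upper branch. Its derivative in $a_i$ is $\frac13\pm\frac12\Delta'-2W'+O(\kappa)$. This is positive because $|\Delta'|/2=(1-2a)/(3\Delta)<1/3$.

Suppose $a_i\le a_j$ and $h_j\le h_i$. Then $j$ is up whenever $i$ is, and hence $\dot h_j-\dot h_i\ge(a_j-a_i)/(C\kappa)$. After a finite time $\tau_0$, a fixed labeling therefore makes both $a_i$ and $h_i$ nondecreasing in $i$. From then on, every stable state has up set $\{1,\dots,k\}$ for some $k$. We call $m=k/N$ its *fraction*, and write $\mu_\tau$ for the law of $m$ under $\nu_\tau$.

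*Step 2: an evolving mean-field potential.* Take a present state. Let $T$ consist of its first $j$ down neurons or its last $j$ up neurons. Reflecting $y_i\mapsto-y_i$ for $i\in T$ changes the energy by exactly

$$
2\kappa\sum_{i\in T}|y_i||h_i-V|-\frac{2\kappa}N\Big(\sum_{i\in T}|y_i|\Big)^2 .
$$

If we move one coordinate at a time, the energy rises by at most $1/36+C\kappa j$. This is less than $\beta$ for $j\le\ell N$, where $\ell>0$ is a small constant. Stability then gives

$$
\sum_{i\in T}|h_i-V|\ge(1-C_1\kappa)\frac{\Delta j^2}{2N}\qquad(j\le\ell N).\tag{8}
$$

Define

$$
\alpha_i=\Big(\frac{\Delta_i}\Delta-\frac{2\kappa}{\Delta^2}\Big)^{-1},\qquad u_i=(1+C_2\kappa)\alpha_ix_i+C_2\kappa g_i=x_i+O(\kappa).
$$

From $i$ to $i+1$, the product $\alpha_ix_i$ changes by at least $(1-C\kappa)(h_{i+1}-h_i)/\Delta-C\kappa(g_{i+1}-g_i)$. Thus $u_i-h_i/\Delta$ is nondecreasing in $i$ when $C_2$ is large. For $m\in\{0,1/N,\dots,1\}$ set

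$$
U(m)=(1-C_1\kappa)\frac{m(1-m)}2+\frac1N\sum_{i\le mN}u_i,
$$

and interpolate linearly. By (5), $U+O(\kappa)$ is the energy of the ordered states, measured from $v^\emptyset$ in units of $N\kappa\Delta^2$.

Inequality (8) and the monotonicity of $u_i-h_i/\Delta$ give the following exact property:

$$
\text{at each present fraction }m,\ U\text{ has a supporting line from below on }[m-\ell,m+\ell]\cap[0,1].\tag{9}
$$

In (4) we now have $\sum_jJ_{ij}(n_i-n_j)=(n_i-p)-(m-p)$. The factor $\alpha_i$ makes the coefficient of $n_i-p$ the same for every neuron. Put $G(m)=\int_0^mF$ and $M=1/\kappa+C_2$. Summing (4) and using the convergence of the empirical quantiles, we get

$$
\dot U(m)=M\Big[\int\min(m,m')\,\mu_\tau(dm')-pm\Big]+b(\tau)m+\lambda\,[G(m)-U(m)]+o(1),\tag{10}
$$

uniformly in $m$ and $\tau$, with $|b|\le C$. Thus adaptation adds a concave function to the potential, with kinks only at the present fractions.

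*Step 3: the late shape of the potential.* Take any sequence of parameters with $\kappa\to0$ and $N\kappa\to\infty$, of limit trajectories, and of times with $\tau-\tau_0\to\infty$. The functions $U$ are uniformly Lipschitz, so a subsequence converges uniformly to some $U_\infty$. By compactness, estimates for all such limits hold with arbitrarily small error for small $\kappa$, large $N\kappa$, and all late times.

Integrating (10) shows that $U_\infty-G$ is concave. Let $m$ be a limit of present fractions. Stability, applied to paths through the ordered corners, shows that

$$
\text{no }m'\text{ has }U_\infty(m')<U_\infty(m)\text{ with }U_\infty<U_\infty(m)+B\text{ between }m\text{ and }m'.\tag{11}
$$

In particular, $m$ is a local minimum of $U_\infty$.

We first claim that

$$
U_\infty\text{ is convex on every interval on which }G\text{ is convex.}\tag{12}
$$

Take a subinterval with grid endpoints and length at most $\ell$. Let $R(\tau)$ be the greatest height of $U$ above its convex envelope on this subinterval. It is a maximum of finitely many linear functionals of $U$, namely heights above chords. So for almost every $\tau$ its derivative equals that of any maximizing functional.

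If $R>0$, choose a maximizing chord between consecutive contact points of $U$ with the envelope. By (9), every present fraction in the subinterval is a contact point. The first two terms of (10) are therefore affine along this chord. Since $G$ is convex, $\dot R\le-\lambda R+o(1)$. This proves (12).

Now suppose $\Gamma>0$, and set $\theta=0$ if $B>\Gamma$. Let $m_1<m_2$ be the endpoints of the interval $\{F>\theta\}\cap[0,1/2]$, and let $m_0$ maximize $F$ on $[0,1/2]$. Then $G$ is strictly concave on $[m_0,1-m_0]$ and convex on either side. If $m_1>0$, then $F(m_1)=\theta$ and $m_1<m_0$.

No limit of present fractions lies in $(m_1,1-m_1)$. By symmetry it suffices to exclude $m_1<m\le1/2$. Such an $m$ would be an interior local minimum, so concavity of $U_\infty-G$ would give

$$
U_\infty(m')-U_\infty(m)\le\int_m^{m'}\big(F-F(m)\big)\qquad\text{for all }m'.
$$

Local minimality forces $m\le m_0$, so $F(m)>\theta$. For $m\le m'\le1-m$, the right side is then at most $\int_0^{1/2}(F-F(m))_+<B$. At $m'=1-m$ it equals $-(1-2m)F(m)<0$. This contradicts (11).

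Consequently, on any compact subinterval of $(m_1,1-m_1)$, the first term of (10) is affine at all late times. Integrating again,

$$
U_\infty-G\text{ is affine on }[m_1,1-m_1],\text{ with some slope }\Theta_\infty.\tag{13}
$$

*Step 4: collapse for $B>\Gamma$.* Let $\tilde G$ be the convex envelope of $G$. If $\Gamma=0$, then $\tilde G=G$. Otherwise $\tilde G$ is constant on $[m_1,1-m_1]$ and equals $G$ elsewhere. In both cases $0\le G-\tilde G\le\Gamma$.

By (12) and (13), the function $U_\infty-(G-\tilde G)$ is convex. At a junction $m_1>0$, this uses $F(m_1)=0$ and the convexity of $U_\infty$ on $[0,m_0]$. The other junction is symmetric. Hence, on any interval, $U_\infty$ exceeds its larger endpoint value by at most $\Gamma$.

Any late present state $z$ can therefore be joined to a ground state, through ordered corners, with energy at most $E_w(z)+N\kappa\Delta^2(\Gamma+o(1))$. This is less than $E_w(z)+\beta$, so $z$ is itself a ground state. Inequality (3) proves (b).

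*Step 5: oscillation for $B<\Gamma$.* Here $m_2<1/2$. At late times each present state is either *low*, with $m\le m_1+\eta$, or *high*, with $m\ge1-m_1-\eta$. We may take $\eta$ small. Let $\Theta(\tau)$ be the slope of the chord of $U$ over $[m_2,1-m_2]$. It converges to $\Theta_\infty$ along the sequences of Step 3, and (10) gives

$$
\dot\Theta=\frac{\mu_\tau(m>1/2)-p}{\kappa}+O(1).\tag{14}
$$

Let $m\le m_1$ be a limit of present low fractions. We claim that $\Theta_\infty\ge-\theta$. If $m_1>0$, convexity on $[0,m_0]$ shows that the right slope of $U_\infty$ at $m_1$, which is $\theta+\Theta_\infty$, is nonnegative. If $m_1=0$ and $\Theta_\infty<-\theta$, then (13) gives $U_\infty<B$ everywhere and $U_\infty(1)<0=U_\infty(0)$. This contradicts (11).

Suppose next that $\Theta_\infty>-\theta$. By convexity $U_\infty(m)\le U_\infty(m_1)$, so

$$
U_\infty(m_2)-U_\infty(m)\ge B+(\theta+\Theta_\infty)(m_2-m_1)>B.\tag{15}
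$$

This is also a barrier in $\mathbb R^N$. Indeed, let $v$ lie on the hyperplane $V=c+\Delta(m_2-1/2)$ and have energy $O(N\kappa)$. By (6), its up set satisfies $|S|/N=m_2+O(\sqrt\kappa)$. The $x_i$ are nondecreasing up to an error $O(\kappa)$, so (5) and (6) give

$$
E_w(v)-E_w(v^\emptyset)\ge N\kappa\Delta^2\,[U(m_2)-o(1)].
$$

By (15), for some $\beta'>\beta$ the $\beta'$-valley of the low state lies on the low side of this hyperplane. By Lemma 1(ii), only low states are present for some time afterwards.

Thus, at late times, a low state can be present only if $\Theta\ge-\theta-\eta$. If one is present and $\Theta\ge-\theta+\eta$, only low states are present immediately afterwards. The symmetric statements hold for high states.

Some state is present at every time, and the times at which a given type is present form a closed set. By (14), neither type can be the only one present forever. Hence $\Theta$ eventually enters $(-\theta+\eta,\theta-\eta)$, and from then on the phases alternate. In a low phase $\Theta$ falls at rate $p/\kappa+O(1)$, and the phase ends within $\eta$ of $-\theta$. In a high phase it rises at rate $(1-p)/\kappa+O(1)$, and the phase ends within $\eta$ of $\theta$. Since $\eta$ is arbitrary, this proves (a). ∎

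We now turn to general graphs. Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. The energy is submodular:

$$
E_w(v\vee v')+E_w(v\wedge v')\le E_w(v)+E_w(v').\tag{16}
$$

Ground states are therefore closed under $\vee$ and $\wedge$. Since $0<p<1$, for small $\kappa$ every neuron is up in some ground state at $w^*$ and down in another. Hence $z^\emptyset$ and $z^\Lambda$ are both ground states at $w^*$. Define

$$
\Phi=\inf_{\gamma:\,z^\emptyset\to z^\Lambda}\ \max_\gamma E_{w^*}-\min E_{w^*}.
$$

This is the network counterpart of the balanced barrier in Ref. [8].

As a uniform field $q$ increases, the minimizers of $H_{g+q\mathbf 1}$ shrink from $\Lambda$ to $\emptyset$. Let $q_i$ be the value at which site $i$ leaves, and let $H_*$ be $H_x$ with $x_i=g_i+q_i$. This is a classical construction in submodular optimization [16]. Let $\Gamma_g$ be the least possible maximum of $H_*$ along a path of single flips from $\emptyset$ to $\Lambda$.

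**Theorem 2.** *Fix a graph and a vector $g$, and let $\kappa$ be sufficiently small.*

*(a) If $\beta>\Phi$, there is a neighborhood of $w^*$ such that every limit trajectory entering it converges to $w^*$.*

*(b) For all but finitely many $\beta<\Phi$, there is a neighborhood of $w^*$ in which no limit trajectory eventually remains.*

*(c) With $C$ depending only on $\bar a$,*

$$
\limsup_{\kappa\to0}\Big|\frac{\Phi-\Phi_0}{\kappa\Delta^2}-\Gamma_g\Big|\le C\big(1+\max_i|g_i|\big).
$$

*Proof.* Write $E=E_{w^*}$.

(a) Let $\gamma$ be a nearly optimal path in the definition of $\Phi$. The path $z^S\vee\gamma$ joins $z^S$ to $z^\Lambda$. By (16), its energy exceeds $E(z^S)$ by at most $\max_\gamma E-\min E<\beta$. Joining two such paths connects any local minimum to any ground state within the $\beta$-valley of the former. There are finitely many local minima, so this persists for $w$ near $w^*$. All stable states are then ground states, and (3) applies.

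(b) Exclude those $\beta$ that are differences of critical values of $E$. Choose $\beta'\in(\beta,\Phi)$ with no such difference in $[\beta,\beta']$. Deformation along the gradient flow shows that $\beta$-stable points of $E$ are $\beta'$-stable.

Suppose that $w$ eventually stays in a sufficiently small neighborhood of $w^*$. Let $Z$ be the set of local minima of $E$ whose up sets are present at arbitrarily late times. Each neuron is up in some element of $Z$ and down in another, since otherwise its recovery variable would drift away. There are finitely many up sets, and stability is a closed condition. So by Lemma 1 the elements of $Z$ are stable, and each $z'\in Z$ lies between two points of $\mathcal V(z,\beta')$ for every $z\in Z$.

Fix $z\in Z$, and let $z^+$ be maximal among the minimizers of $E$ on $\mathcal V(z,\beta')$. Given $z'\in Z$, take a path $\gamma$ in this valley from a point above $z'$ to $z^+$. The paths $z'\vee\gamma$ and $z'\wedge\gamma$ start in the valleys of $z$ and $z'$, respectively. Up to the first exit of either path, stability and (16) give

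$$
E(z'\vee\gamma)\le E(\gamma)<E(z)+\beta',\qquad E(z'\wedge\gamma)\le E(z')+E(\gamma)-E(z)<E(z')+\beta' .
$$

So neither path exits. At the endpoint $E(z'\vee z^+)\le E(z^+)$, and maximality gives $z'\le z^+$. It follows that $z^+=z^\Lambda$. Symmetrically, $z^\emptyset$ minimizes $E$ on the same valley. Hence $\Phi<\beta'$, a contradiction.

(c) Represent $2w^*$ as an average of ground states, and let $P_i$ be the weight of those with $i$ up. Averaging (4) gives first $P_i=p+O(\kappa)$, and then

$$
P_i-p=\kappa\lambda(x_i-g_i)+O(\kappa^2).
$$

Pass to a subsequence along which $x\to g+\tilde q$ and the family of up sets of ground states is constant. By (5), these sets minimize $H_{g+\tilde q}$. If $\tilde q_i>\tilde q_j$, then $P_i>P_j$, so one of these sets contains $i$ but not $j$. Taking intersections and unions, all upper level sets of $\tilde q$ are minimizers. The identity

$$
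H_{g+q\mathbf 1}(S)=H_{g+\tilde q}(S)+\sum_{i\in S}(q-\tilde q_i)\tag{17}
$$

then shows that $\tilde q_i=q_i$. In particular,

$$
H_*\ge0,\qquad H_*(\{i:q_i>q\})=H_*(\{i:q_i\ge q\})=0\quad\text{for all }q.\tag{18}
$$

Applying (18) to singletons and their complements gives $|g_i+q_i|\le1/2$.

Consider the segment between two adjacent corners, with $S$ the up set of either one. Up to an error $C\kappa(1+\max|g_i|)+o(\kappa)$, both the maximum and the midpoint value of $E-\min E$ on it equal $\Phi_0+\kappa\Delta^2H_*(S)$. Following such segments proves the upper bound on $\Phi$.

Conversely, on a path with energy at most $\Phi_0+O(\kappa)$, two coordinates $y_i$ cannot vanish together. Its up set therefore changes by single flips. At each flip, the argument for (6), applied to the other coordinates, bounds the energy below by the midpoint value minus $O(N\kappa^2)$. This proves the lower bound. ∎

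We finally estimate $\Gamma_g$ on lattices.

**Theorem 3.** *Let $\Lambda=\{1,\dots,n\}^d$ with $d\ge2$, and let $J_{ij}=1/(2d)$ between nearest neighbors. Let the $g_i$ be independent centered Gaussians with standard deviation $s$. With probability tending to one as $n\to\infty$, and with $C$ depending on $d$ and $s$:*

*(a) $\Gamma_g\le C(\ln n)^{d-1}$ if $d=2$ and $s>0$, or if $d\ge3$ and $s$ is sufficiently large.*

*(b) $n^{d-1}/C\le\Gamma_g\le Cn^{d-1}$ if $s=0$, or if $d\ge3$ and $s$ is sufficiently small.*

Since $\max|g_i|=O(\sqrt{\ln n})$ with high probability, the same bounds hold for $(\Phi-\Phi_0)/\kappa$ when $\kappa\to0$ is taken before $n\to\infty$.

We use three known results. Here $\partial A$ is the edge boundary of $A$ in $\mathbb Z^d$, and $g(A)=\sum_{i\in A}g_i$. A *droplet* is a finite connected set with connected complement.

1. For $d=2$ and $s>0$, the probability that a ground-state spin differs under all-up and all-down boundary conditions at distance $\ell$ is at most $Ce^{-\ell/C}$. The constant does not depend on the uniform field [17].
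2. For $d\ge3$, $\mathbb E\sup_A|g(A)|/|\partial A|\le C_ds$, where $A$ ranges over droplets containing the origin [18]. See also Sec. 3.2 of Ref. [19].
3. Suppose a process $(X_A)$ has centered sub-Gaussian increments with variance proxy $s^2|A\triangle A'|$. Then $\mathbb E\sup|X_A-X_\emptyset|\le C\,\mathbb E\sup|g(A)|$ over any finite family containing $\emptyset$, with $C$ universal [20].

*Proof.* For the upper bounds, flip the level sets $Y=\{i:q_i=q\}$ in decreasing order of $q$. Put $S=\{i:q_i>q\}$. For $A\subset Y$, (18) gives

$$
H_*(S\cup A)\le H_*(S\cup A)+H_*\big(S\cup(Y\setminus A)\big)=\sum_{i\in A,\,j\in Y\setminus A}J_{ij}.\tag{19}
$$

Sweeping each $Y$ in lexicographic order yields $\Gamma_g\le Cn^{d-1}$.

(a) Let $q_i^\pm$ be the flipping fields of $i$ when all spins outside the ball of radius $\ell$ about $i$ are held up or down. Then $q_i^-\le q_i\le q_i^+$ and $|q_i^\pm+g_i|\le1/2$. Moreover,

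$$
\mathbb P(q_i^-<q<q_i^+)\le Ce^{-\ell/C}\qquad\text{for all }q.
$$

For $d=2$ this is result 1, provided $i$ is farther than $\ell$ from the boundary. For large $s$ it holds at every site. Indeed, spins with $|g_j+q|>1/2$ are fixed by their own field, and the remaining sites form a subcritical percolation.

Integrating over $q$, with the help of the Gaussian tail of $g_i$, gives $\mathbb E(q_i^+-q_i^-)\le Ce^{-\ell/C}$. If $\ell$ is a large multiple of $\ln n$, all these differences are at most $N^{-3}$ with high probability.

Adding a constant to all fields in the ball shifts $q_i^+$ by the opposite constant. The mean of these fields is independent of their deviations from it, so $q_i^+$ has density at most $C\ell^{d/2}$. Sites more than $2\ell$ apart have independent $q_i^+$. A union bound shows that, with high probability, no two such sites covered by the estimate have the same $q_i$.

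For large $s$, each level set thus lies in a box of side $O(\ell)$, and (19) gives $\Gamma_g\le C\ell^{d-1}$. For $d=2$, it lies in such a box together with four boundary strips of width $O(\ell)$. Sweep these five regions in turn, each along its longer direction. The cut in (19) is then always $O(\ell)$.

(b) For $s=0$ the lower bound is the edge isoperimetric inequality in a box. Let $d\ge3$ and $k=\lfloor N/2\rfloor$. In the rest of the proof, constants depend only on $d$. We adapt the field-flipping argument of Ding and Zhuang [19] to show that, with high probability,

$$
\min_{|S|=k}H_g(S)\ge\min H_g+n^{d-1}/C.\tag{20}
$$

For each component of $S$, take the component with its holes filled, and also each of its holes. These droplets are nested or disjoint, and their boundaries partition $\partial S$. Let $S_j$ be the symmetric difference of those with at least $2^j$ boundary edges. Its indicator is a signed sum of theirs, and $\partial S_j\subset\partial S$. Put $L_j=|\partial S_j|$, and let $\partial_\Lambda$ denote the part of a boundary inside $\Lambda$.

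If $|S|=k$, then some $j=O(\ln n)$ satisfies

$$
L_j+N2^{-j}+n^{d-1}\le C|\partial_\Lambda S_j|.\tag{21}
$$

To see this, fix a small $\delta>0$. If $L_j\ge4dn^{d-1}+\delta N2^{-j}$ for some $j$, that $j$ works, since only $2dn^{d-1}$ edges leave $\Lambda$. Otherwise choose $2^j$ comparable to $(\delta n)^{d-1}$. By $|A|\le|\partial A|^{d/(d-1)}$, the omitted droplets have total volume at most

$$
\sum_{i<j}L_i\,2^{(i+1)/(d-1)}\le C\delta N\le N/4 .
$$

Thus $N/5\le|S_j|\le4N/5$, and isoperimetry gives $|\partial_\Lambda S_j|\ge n^{d-1}/C$. The left side of (21) is $O(n^{d-1})$, so (21) holds in this case too.

Result 2, Gaussian concentration, and $|A|\le|\partial A|^{3/2}$ imply, on summing over dyadic boundary sizes, that

$$
\mathbb E\sup_{A\ni0,\ |\partial A|\ge2^j}\big(|g(A)|-Cs|\partial A|\big)_+\le Cs2^{-j},
$$

where $A$ ranges over droplets. Assign each droplet of $S_j$ to the inner endpoint of one of its boundary edges. Each site is used at most $2d$ times. Therefore

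$$
\mathbb E\sup_{S:\,L_j\le L}|g(S_j)|\le Cs(L+N2^{-j}).\tag{22}
$$

Let $g^A$ be $g$ with its signs reversed on $A$, and put $X_A=\min H_{g^A}-g^A(\Lambda)/2$. Given the other fields, $X_A-X_{A'}$ is an odd function of the fields on $A\triangle A'$, with Lipschitz constant at most $|A\triangle A'|^{1/2}$. So result 3 transfers (22) to $\sup|X_{S_j}-X_\emptyset|$.

This supremum is $\sqrt N$-Lipschitz in $g$, and $n^{d-1}\ge\sqrt{nN}$. Concentration and a union bound over $j$ and dyadic $L$ show that, with high probability,

$$
|X_{S_j}-X_\emptyset|\le Cs\,(L_j+N2^{-j}+n^{d-1})\qquad\text{for all }S\text{ and }j.
$$

Reversing both spins and fields on $S_j$ removes the cut edges $\partial_\Lambda S_j$ and preserves the centered field energy. Hence

$$
H_g(S)-g(\Lambda)/2\ge X_{S_j}+|\partial_\Lambda S_j|/(4d).
$$

Together with (21), this proves (20) for small $s$.

It remains to pass from $H_g$ to $H_*$. Choose $q$ with $|\{q_i>q\}|\le k\le|\{q_i\ge q\}|$. By (18) and submodularity, the map $S\mapsto(S\cup\{q_i>q\})\cap\{q_i\ge q\}$ does not increase $H_*$. The image of any path from $\emptyset$ to $\Lambda$ contains a set of size $k$. On that set, (17) gives $H_*=H_{g+q\mathbf 1}-\min H_{g+q\mathbf 1}$. Considering the two signs of $q$, we obtain

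$$
\Gamma_g\ge\min_{|S|=k}H_g-\max\Big(\min_{|S|\le k}H_g,\ \min_{|S|\ge N-k}H_g\Big).
$$

After subtracting $g(\Lambda)/2$, the last two minima have the same law, by $g\mapsto-g$. Each has fluctuations $O(\sqrt N)=o(n^{d-1})$. The smaller of the two minima is $\min H_g$, so with high probability both equal $\min H_g+o(n^{d-1})$. Inequality (20) completes the proof. ∎

In conclusion, DIDC is a sharp transition of the full FHN network in the SISR limit at weak global coupling. The recovery variables can flatten the outer parts of the mean-field potential, but they only tilt its central barrier. For this reason the phase boundary $B=\Gamma(s)$ and the period are set by a static random-field problem, and diversity lowers the noise ceiling monotonically until it vanishes. On lattices, to first order in the coupling, arbitrarily weak diversity removes the surface-order barrier in two dimensions, whereas a finite amount is needed in three or more.

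The theorems concern the collective cycle on the slow time scale. They do not describe the rapid switching of individual neurons, or the strong coupling $NK=10$ simulated in Ref. [8]. Whether the lattice dichotomy persists at fixed coupling as $n\to\infty$ remains open.

---

[1] C. J. Tessone, C. R. Mirasso, R. Toral, and J. D. Gunton, Phys. Rev. Lett. **97**, 194101 (2006).

[2] R. Toral, C. J. Tessone, and J. Viana Lopes, arXiv:cond-mat/0610178.

[3] S. Scialla, M. Patriarca, E. Heinsalu, M. E. Yamakou, and J. H. E. Cartwright, arXiv:2507.09804.

[4] F. Collet and M. Formentin, arXiv:1812.07400.

[5] E. Luçon and C. Poquet, Commun. Math. Phys. **373**, 907 (2020).

[6] M. I. Freidlin, J. Stat. Phys. **103**, 283 (2001).

[7] C. B. Muratov, E. Vanden-Eijnden, and W. E, Physica D **210**, 227 (2005).

[8] M. E. Yamakou, E. Heinsalu, M. Patriarca, and S. Scialla, Phys. Rev. E **106**, L032401 (2022).

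[9] T. Schneider and E. Pytte, Phys. Rev. B **15**, 1519 (1977).

[10] J. P. Sethna et al., Phys. Rev. Lett. **70**, 3347 (1993).

[11] Y. Imry and S.-k. Ma, Phys. Rev. Lett. **35**, 1399 (1975).

[12] J. Z. Imbrie, Commun. Math. Phys. **98**, 145 (1985); J. Bricmont and A. Kupiainen, *ibid.* **116**, 539 (1988); M. Aizenman and J. Wehr, *ibid.* **130**, 489 (1990).

[13] J. Ding, P. Yang, and Z. Zhuang, arXiv:2410.20457.

[14] M. Z. Guo, G. C. Papanicolaou, and S. R. S. Varadhan, Commun. Math. Phys. **118**, 31 (1988).

[15] R. Holley, S. Kusuoka, and D. Stroock, J. Funct. Anal. **83**, 333 (1989).

[16] D. M. Topkis, Oper. Res. **26**, 305 (1978); S. Fujishige, Math. Oper. Res. **5**, 186 (1980).

[17] M. Aizenman, M. Harel, and R. Peled, J. Stat. Phys. **180**, 304 (2020), Theorem 1.1; see also J. Ding and J. Xia, Invent. Math. **224**, 999 (2021).

[18] D. S. Fisher, J. Fröhlich, and T. Spencer, J. Stat. Phys. **34**, 863 (1984).

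[19] J. Ding and Z. Zhuang, arXiv:2110.04531.

[20] M. Talagrand, Acta Math. **159**, 99 (1987); see also Lemma 2.1 of Ref. [19].
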